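\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Standing Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\T}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\dist}{dist}

\title{Barrier Options, Lookback Options and the Width\\ of Algorithmic Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many neurons a network with one hidden layer needs in order to approximate or hedge a claim on the running maximum in the risk-neutral Black--Scholes model.
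For every nondecreasing, nondegenerate payoff of at most exponential growth, the smallest root-mean-square error at width $m$ lies between $m^{-1/6-o(1)}$ and $Cm^{-\gamma}$ for some $\gamma>0$.
The required width is thus polynomial in the reciprocal of the error, but the Monte Carlo rate $m^{-1/2}$ is unattainable, however smooth the payoff.
The lower bound allows arbitrary weights and arbitrarily many observations and trades.
The upper bound extends to knock-out options on several assets, with bounded Lipschitz payoff and a domain satisfying an exterior corkscrew condition.
It rests on an exponentially convergent expansion of Brownian exit events over dyadic trees.
The exact exponent is not determined.
\end{abstract}

\noindent\textbf{Keywords.} Neural networks; approximation rates; barrier options; lookback options; mean-variance hedging; Gaussian isoperimetry

\smallskip
\noindent\textbf{MSC 2020.} Primary 41A46; Secondary 60H05, 60J65, 68T07, 91G20

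\section{Introduction}
Barrier and lookback options are among the most common path-dependent contracts.
Their hedges depend on the extremes of the past price.
In deep hedging \citep{buehler}, positions are outputs of neural networks, so a network that is given only sampled market data has to recover these extremes itself.

\citet{source} call a simple predictable process \emph{algorithmic} if its coefficients are networks with one hidden layer, applied to finitely many observations of a driving L\'evy process.
They prove that such networks are dense in spaces of random variables (their Theorem~3.8), and that algorithmic strategies with deterministic dates come arbitrarily close to the minimal mean-variance hedging error (their Theorem~4.8).
They leave rates and network sizes open.
The running maximum is a natural test of how far these theorems can be made quantitative.
It is a maximum of infinitely many linear functionals, whereas one hidden layer can only add up functions of single linear functionals.

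Let $W$ be a $d$-dimensional Brownian motion on $[0,1]$ with its augmented filtration, and let $\sigma$ be an invertible matrix with rows $\sigma_i$.
Define $b\in\R^d$ by $\sigma_i\cdot b=-|\sigma_i|^2/2$.
The driving process and the martingale prices are
\[
Y_t=W_t+bt,\qquad X^i_t=\exp(\sigma_i\cdot Y_t).
\]
Fix a bounded Borel function $\psi$ with limits $0$ at $-\infty$ and $1$ at $+\infty$.
A \emph{network of width $m$} is a sum $\sum_{i=1}^m\alpha_i\psi(\ell_i)$, where $\alpha_i\in\R$ and each $\ell_i$ is an affine function of the values of $Y$ at finitely many deterministic times.
An \emph{algorithmic strategy of width $m$} trades at finitely many deterministic dates, and each of its positions is a network of width $m$ in the values observed up to that date.
For $H\in L^2(\PP)$, put
\[
a_m(H)=\inf_N\|H-N\|_2,\qquad
e_m(H)=\inf_{x\in\R,\,V}\Bigl\|H-x-\int_0^1V_t\cdot\dd X_t\Bigr\|_2,
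\]
where $N$ and $V$ range over networks and algorithmic strategies of width $m$.
The weights, the number of observations and the number of dates are unrestricted.
For $d=1$, write $M_t=\max_{r\le t}Y_r$ and take $\sigma>0$.
The main result is the following; see Sections~\ref{sec:upper} and~\ref{sec:lower} for the proof.

\begin{theorem}\label{thm:main}
Let $d=1$ and $H=f(M_1)$, where $f\colon[0,\infty)\to[0,\infty)$ is nondecreasing, not constant on $(0,\infty)$, and of at most exponential growth.
There exist $C,\gamma>0$, and for every $\beta>1/6$ there exists $c_\beta>0$, such that for all $m\ge1$,
\[
c_\beta m^{-\beta}\le a_m(H)\le Cm^{-\gamma},\qquad
c_\beta m^{-\beta}\le e_m(H)\le Cm^{-\gamma}.
\]
\end{theorem}

This covers one-touch options and fixed-strike lookback calls.
The upper bound uses neither the reflection principle nor convexity.
An open set $O\subsetneq\R^d$ satisfies the \emph{exterior corkscrew condition} with constant $\kappa\in(0,1)$ if, for all $z\in O^c$ and $r\in(0,1]$, the set $B(z,r)\cap O^c$ contains an open ball of radius $\kappa r$.
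Convex sets satisfy it with $\kappa=1/2$.
It also holds for bounded Lipschitz domains, and for the regions defined by an upper or lower barrier on a basket with positive weights.

\begin{theorem}\label{thm:exit}
Let $d\ge1$, let $O$ satisfy the exterior corkscrew condition, and let $g\colon\R^d\to\R$ be bounded and Lipschitz.
For
\[
H=g(Y_1)\one\{Y_t\in O\text{ for all }t\in[0,1]\},
\]
there exist $C,\gamma>0$ such that $a_m(H)+e_m(H)\le Cm^{-\gamma}$ for all $m\ge1$.
The hedge can be chosen to trade at most $m$ times and to observe $Y$ only at its trading dates.
\end{theorem}

We know of no earlier polynomial bound, even when $O$ is a half-line.
The standard tool for indicators under a Gaussian measure is the Hermite truncation of \citet{kos}.
For sets of bounded Gaussian surface area, it achieves error $\varepsilon$ with degree $O(\varepsilon^{-4})$, which here gives only an exponential bound on the width.
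\citet{grill} locate the Brownian maximum with $O(\log^2(1/\varepsilon))$ evaluations, but these are chosen adaptively.
\citet{kratsios} obtain rates for predictable processes with a different architecture, assuming Malliavin regularity and compressibility of the chaos expansion.
\citet{barron} obtains the rate $m^{-1/2}$ under a Fourier moment condition; Theorem~\ref{thm:main} excludes that rate.

As for lower bounds, \citet{safran} separate one from two hidden layers for the maximum of a growing number of independent uniform inputs.
\citet{bortolotto} prove an exponential separation for certain radial functions under the Gaussian measure as the dimension grows.
Here the claim is fixed and only the accuracy varies.
The exponent $1/6$ comes from paths that almost attain their maximum at many well-separated times.

The paper makes three contributions.
\begin{enumerate}
\item[I.] We expand Brownian exit events from corkscrew domains over finite dyadic trees, and show that the trees with $s$ nodes carry exponentially small mass (Theorem~\ref{thm:trees}).
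\item[II.] We turn this expansion into networks and hedges of polynomial size, for every bounded sigmoidal activation (Section~\ref{sec:upper}).
\item[III.] We prove the lower bound of Theorem~\ref{thm:main} even when each neuron has its own activation of at most exponential growth and reads an arbitrary Wiener integral (Proposition~\ref{prop:lower}).
\end{enumerate}

Several ingredients are borrowed.
Sparse spectral concentration goes back to work on Boolean formulas \citep{mansour}, and we view the spectrum as a random geometric set as in \citet{gps}.
Products of bridge survival probabilities are standard in the simulation of barrier options \citep{gobet}.
Tensor products are truncated as in \citet{smolyak}, and neurons are selected by Maurey's sampling argument as in \citet{barron}.
Projecting ridge functions onto polynomials is an established device for lower bounds \citep{maiorov,daniely}.

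Section~\ref{sec:trees} develops the tree expansion, Section~\ref{sec:upper} proves the upper bounds, and Section~\ref{sec:lower} proves the lower bounds.
Section~\ref{sec:conclusion} records what remains open.

\section{Tree expansions of exit events}\label{sec:trees}

\begin{assumption}
In this section and in Lemma~\ref{lem:holder}, the set $O$ satisfies the exterior corkscrew condition with constant $\kappa$, and $F=\one\{Y_t\in O\text{ for all }t\in[0,1]\}$.
Positive constants $c,C$ depend only on $d,b,\kappa$ and may change between occurrences.
\end{assumption}

For $\delta>0$, let $O^\delta=\{x:\dist(x,O)<\delta\}$.
Let $p_h(x,y)$ and $p_h^\delta(x,y)$ be the probabilities that a Brownian bridge of duration $h$ from $x$ to $y$ stays in $O$ and in $O^\delta$, respectively.
For a dyadic interval $I=[l,r]\subseteq[0,1]$, with left and right children $I_0$ and $I_1$, set
\[
p_I=p_{|I|}(Y_l,Y_r),\qquad
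\rho_I=\frac{\dist(Y_l,O^c)}{\sqrt{|I|}},\qquad
v_I=\frac{|Y_r-Y_l|}{\sqrt{|I|}},
\]
and define $p_I^\delta$ in the same way.
The L\'evy--Ciesielski expansion is $Y_t=tY_1+\sum_I\xi_I\phi_I(t)$, where $\phi_I$ is the tent on $I$ of height $\sqrt{|I|}/2$.
The $\xi_I$ are independent standard normal vectors, independent of $Y_1$.

A \emph{tree} is a finite, possibly empty, set $\T$ of dyadic intervals that is closed under taking parents.
Its \emph{tips} are the members with no child in $\T$.
Bisecting all members of $\T$ gives a partition $\pi(\T)$ of $[0,1]$ into $|\T|+1$ intervals.
Put $\overline\T=\T\cup\pi(\T)$.
The number of trees with $s$ nodes is a Catalan number, and is at most $4^s$.
By the Markov property,
\begin{equation}\label{eq:FT}
F_\T:=\E[F\mid Y_1,(\xi_I)_{I\in\T}]=\prod_{J\in\pi(\T)}p_J .
\end{equation}

Let $\E_I$ denote integration over $\xi_I$.
The Hoeffding decomposition \citep{efron}, applied conditionally on $Y_1$, writes $F$ as the orthogonal sum of the variables
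$\prod_{I\in A}(1-\E_I)\,\E[F\mid Y_1,(\xi_I)_{I\in A}]$ over all finite sets $A$ of dyadic intervals.
The smallest tree containing $A$ is $\T$ exactly when $A\subseteq\T$ and $A$ contains every tip of $\T$.
Grouping terms accordingly gives an orthogonal expansion
\begin{equation}\label{eq:expansion}
F=\sum_\T\Delta_\T,\qquad \Delta_\T=\prod_{I\text{ tip of }\T}(1-\E_I)\,F_\T .
\end{equation}
Explicitly, $\Delta_\T$ is obtained from the product \eqref{eq:FT} by replacing $p_{I_0}p_{I_1}$ with $p_{I_0}p_{I_1}-p_I$ at each tip $I$.
In particular, $|\Delta_\T|\le1$.

\begin{lemma}\label{lem:energy}
Let $s\ge1$ and $|\T|\le s$.
Put $S_\T=\sum_{I\in\overline\T}v_I$ and $\mathcal E_\T=\sum_{J\in\pi(\T)}v_J^2$.
Then $S_\T\le C\sqrt{s\mathcal E_\T}$ for every path, and $\E[\exp(\mathcal E_\T/4)]\le C^s$.
\end{lemma}

\begin{proof}
Let $y$ be the linear interpolation of the path along $\pi(\T)$, and let $\omega=\sum_{I\in\overline\T}|I|^{-1/2}\one_I$.
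Then $\int|y'|^2=\mathcal E_\T$ and $S_\T\le\int|y'|\omega$.
Almost every point lies in at most one dyadic interval of each length.
At such a point, $\omega$ is at most a constant times its largest term.
Hence $\int\omega^2\le C|\overline\T|\le Cs$, and the Cauchy--Schwarz inequality gives the first claim.
The second holds because the $v_J$, $J\in\pi(\T)$, are norms of independent $N(b\sqrt{|J|},\mathrm{Id})$ vectors.
\end{proof}

Given $L\ge1$, call $I$ \emph{near} if $\rho_I\le L$ and $v_I\le L$.
Let $n(\T)$ be the random number of near members of $\T$.
We first discard the paths on which few members are near.

\begin{lemma}\label{lem:far}
There exists $L$, depending only on $d$ and $b$, such that every tree with $s\ge1$ nodes satisfies
$\E[\Delta_\T^2;\,n(\T)\le s/2]\le8^{-s}$.
\end{lemma}

\begin{proof}
The supremum of a standard bridge has exponential moments, so $1-p_I\le Ce^{v_I-\rho_I}$.
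Also $\rho_{I_0}\ge\rho_I$ and $\rho_{I_1}\ge\rho_I-v_{I_0}$.
Therefore
\[
|p_{I_0}p_{I_1}-p_I|\le(1-p_I)+(1-p_{I_0})+(1-p_{I_1})\le Ce^{v_I+v_{I_0}+v_{I_1}-\rho_I}.
\]
Writing $\Sigma$ for the sum of $\rho_I$ over the tips, we obtain $|\Delta_\T|\le C^se^{S_\T-\Sigma}$.

For each $I\in\T$ that is not a tip, choose a child $I'\in\T$.
The triangle inequality gives $\rho_I\le(\rho_{I'}+v_{I_0})/\sqrt2$.
Since $I\mapsto I'$ is injective, summation yields
$\sum_{I\in\T}\rho_I\le\Sigma+2^{-1/2}(\sum_{I\in\T}\rho_I+S_\T)$, and hence
\[
\sum_{I\in\T}(\rho_I+v_I)\le4(\Sigma+S_\T).
\]
If $n(\T)\le s/2$, the left-hand side is at least $Ls/2$.
On that event, Lemma~\ref{lem:energy} gives
\[
\Delta_\T^2\le|\Delta_\T|\le C^se^{2S_\T-Ls/8}\le C^se^{\mathcal E_\T/4-Ls/8},
\]
with constants independent of $L$.
Take expectations and choose $L$ large.
\end{proof}

Fix this $L$.
The next lemma is the main step.
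Each near node is given an extra weight, and the weight is paid for by enlarging the domain at the scale of that node.
We use the inequality of \citet{borell}: if $\mu$ is a centered Gaussian measure with Cameron--Martin unit ball $K$, and $A,A'$ are Borel sets with $A+rK\subseteq A'$, then $\mu(A')\ge\Phi(\Phi^{-1}(\mu(A))+r)$.
Here $\Phi$ is the standard normal distribution function.
For a bridge of duration $h$, the elements of $K$ have supremum norm at most $\sqrt h/2$.
Thus
\begin{equation}\label{eq:borell}
p_h^\delta\ge\Phi\bigl(\Phi^{-1}(p_h^{\delta'})+2(\delta-\delta')/\sqrt h\bigr),\qquad0<\delta'<\delta .
\end{equation}

\begin{lemma}\label{lem:near}
There exists $\theta>1$, depending only on $d,b,\kappa$, such that $\sum_\T\E[\theta^{n(\T)}\Delta_\T^2]\le1$.
\end{lemma}

\begin{proof}
Put $\delta_I=\kappa\sqrt{|I|}/2$ and $q_I=p_I^{\delta_I/\sqrt2}$.
Suppose that $I$ is near.
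Then $O^c$ contains a ball of radius $2\delta_I$ whose center is within $(3L/2+1)\sqrt{|I|}$ of the mean of the bridge's midpoint.
The midpoint falls in the concentric ball of radius $\delta_I$ with probability at least some $c_0\in(0,1)$, and this ball is disjoint from $O^{\delta_I}$.
Hence $q_I\le1-c_0$.
Set
\[
r=\kappa(1-2^{-1/2}),\qquad z_0=\Phi^{-1}(1-c_0),\qquad\theta=\Phi(z_0+r)/\Phi(z_0)>1 .
\]
Let $\theta_I=\theta$ if $I$ is near, and $\theta_I=1$ otherwise.
Since $\Phi$ is log-concave, $\Phi(z+r)/\Phi(z)$ is nonincreasing in $z$.
By \eqref{eq:borell} in the near case, and trivially in the other case,
\begin{equation}\label{eq:pay}
\theta_Iq_I\le p_I^{\delta_I}.
\end{equation}

For a tree $\T$ rooted at $I$, define $\Delta_\T$ by the same product formula on $I$; the empty tree gives $p_I$.
Let $\E^I$ denote expectation given the values of $Y$ at the endpoints of $I$.
Let $U_I^k$ be the sum of $\E^I[\theta^{n(\T)}\Delta_\T^2]$ over the trees rooted at $I$ with at most $k$ generations, including the empty tree.
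A nonempty tree consists of $I$ and two trees $\T_0,\T_1$ rooted at $I_0,I_1$.
Unless both are empty, $\Delta_\T=\Delta_{\T_0}\Delta_{\T_1}$.
If both are empty, $\E^I[\Delta_\T^2]=\E^I[p_{I_0}^2p_{I_1}^2]-p_I^2$.
The two halves are independent given the midpoint, so
\[
U_I^0=p_I^2,\qquad
U_I^{k+1}=p_I^2+\theta_I\bigl(\E^I[U^k_{I_0}U^k_{I_1}]-p_I^2\bigr)\le\theta_I\,\E^I[U^k_{I_0}U^k_{I_1}].
\]
We claim that $U_I^k\le p_I^{\delta_I}$ for all $I$ and $k$.
This is clear for $k=0$.
Since $\delta_{I_0}=\delta_{I_1}=\delta_I/\sqrt2$, the induction hypothesis and the Markov property give
\[
\E^I[U^k_{I_0}U^k_{I_1}]\le\E^I\bigl[p_{I_0}^{\delta_I/\sqrt2}\,p_{I_1}^{\delta_I/\sqrt2}\bigr]=q_I ,
\]
and \eqref{eq:pay} completes the induction.
Take $I=[0,1]$, integrate over $Y_1$, and let $k\to\infty$.
\end{proof}

\begin{theorem}\label{thm:trees}
For every $s\ge1$, we have $\sum_{|\T|=s}\|\Delta_\T\|_2^2\le\theta^{-s/2}+2^{-s}$.
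Consequently, there are integers $c_\T$ such that
\[
\Bigl\|F-\sum_{|\T|\le s}c_\T F_\T\Bigr\|_2\le Ce^{-cs},\qquad\sum_{|\T|\le s}|c_\T|\le8^{s+1}.
\]
\end{theorem}

\begin{proof}
Use Lemma~\ref{lem:near} on $\{n(\T)>s/2\}$, and Lemma~\ref{lem:far} with the count $4^s$ on the complement.
For the second claim, truncate \eqref{eq:expansion} at $|\T|\le s$ and use orthogonality.
Each $\Delta_\T$ is a signed sum of at most $2^{|\T|}$ terms $F_{\T'}$ with $\T'\subseteq\T$.
\end{proof}

\section{Networks and hedges of polynomial size}\label{sec:upper}
Theorem~\ref{thm:trees} leaves $C^s$ products, each with at most $s+1$ factors.
Approximating every factor separately to accuracy $e^{-s}$ would create $\exp(Cs^2)$ terms.
To stay within $C^s$ terms, we use that each factor is H\"older continuous at its own scale.

\begin{lemma}\label{lem:holder}
There exists $\alpha>0$, depending only on $d$ and $\kappa$, such that for $h\le1$, $\varepsilon>0$ and $|x-x'|,|y-y'|\le\varepsilon\sqrt h$,
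\[
p_h(x',y')-p_h(x,y)\le C\varepsilon^\alpha\exp\bigl(|x-y|^2/(2h)\bigr).
\]
\end{lemma}

\begin{proof}
We may assume $\varepsilon\le1$.
Couple the two bridges by adding an affine function.
The difference is then at most the probability that the bridge from $x$ to $y$ meets $O^c$ but stays within distance $\varepsilon\sqrt h$ of $O$.
By time reversal, it suffices to treat the case in which it meets $O^c$ by time $h/2$.
On $[0,3h/4]$, the law of the bridge has density at most $2^d\exp(|x-y|^2/(2h))$ with respect to Brownian motion started at $x$.
By the strong Markov property, it remains to show that Brownian motion started at $z\in O^c$ stays within $\varepsilon\sqrt h$ of $O$ for time $h/4$ with probability at most $C\varepsilon^\alpha$.

Let $r_k=2^{k+2}\varepsilon\sqrt h/\kappa$, and consider the $k\ge0$ with $2r_k\le\sqrt{\varepsilon h}$.
The ball $B(z,r_k)$ contains a ball of radius $\kappa r_k/2$ at distance at least $2\varepsilon\sqrt h$ from $O$.
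From any point of $\partial B(z,r_k)$, Brownian motion hits this ball before leaving $B(z,2r_k)$ with probability at least $c$, by scaling.
Hence it leaves $B(z,\sqrt{\varepsilon h})$ without hitting any of these balls with probability at most $C\varepsilon^\alpha$, for some $\alpha\in(0,1]$.
The mean exit time from $B(z,\sqrt{\varepsilon h})$ is $\varepsilon h/d$, so the probability of not leaving by time $h/4$ is at most $4\varepsilon$.
\end{proof}

Write $W(w)=\int_0^1w(t)\cdot\dd W_t$.
In the rest of this section, constants may also depend on $\sigma$, on $f$, and on the supremum and Lipschitz constant of $g$.
They depend on $O$ only through $\kappa$.

\begin{proposition}\label{prop:cos}
Let $H$ be as in Theorem~\ref{thm:main} or~\ref{thm:exit}.
For each $s\ge1$, there is a random variable
\begin{equation}\label{eq:cos}
H_s=\int\cos(W(w)+\vartheta)\,\nu(\dd w,\dd\vartheta)
\end{equation}
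with $\|H-H_s\|_2\le Ce^{-cs}$.
Here $\nu$ is a signed measure of total variation at most $C^s$, and the functions $w$ are constant on the intervals $[k2^{-s},(k+1)2^{-s})$ and satisfy $\|w\|_\infty\le C^s$.
\end{proposition}

\begin{proof}
Let $\Lambda(x)=(1-|x|)^+$.
For an integer $r\ge0$ and an integer vector $k$, put $\Lambda_{r,k}(z)=\prod_i\Lambda(2^rz_i-k_i)$.
For each $r$, these functions form a partition of unity.

Fix a tree with $|\T|\le s$.
For $I=[l,l']\in\overline\T$, let $z_I=|I|^{-1/2}(Y_l,Y_{l'})\in\R^{2d}$.
Given $A\ge1$, let $\mathcal K$ be the set of families $(k_J)_{J\in\pi(\T)}$ for which $\prod_J\Lambda_{0,k_J}(z_J)\ne0$ on some path that starts at $0$ and has $\mathcal E_\T\le As$.
Set
\[
\eta=\sum_{(k_J)\in\mathcal K}\ \prod_{J\in\pi(\T)}\Lambda_{0,k_J}(z_J).
\]
Then $0\le\eta\le1$, with $\eta=1$ on $\{\mathcal E_\T\le As\}$.
Moreover, $\mathcal E_\T\le2As+Cs$ on $\{\eta\ne0\}$.

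We claim that $|\mathcal K|\le C_A^s$.
If $I',I''$ are the two children of $I$, then $|z_{I'}-\sqrt2z_I|=v_{I''}$.
With coordinatewise integer parts,
\[
\bigl|\lfloor z_{I'}\rfloor-\lfloor\sqrt2\lfloor z_I\rfloor\rfloor\bigr|\le C(1+v_{I''}),\qquad
|\lfloor z_{[0,1]}\rfloor|\le C(1+v_{[0,1]}).
\]
These integer differences and the root value determine all $\lfloor z_I\rfloor$, $I\in\overline\T$.
When $\mathcal E_\T\le As$, they form an integer vector of dimension at most $2d(2s+1)$ and of $\ell^1$-norm at most $C\sqrt A\,s$, by Lemma~\ref{lem:energy}.
There are at most $C_A^s$ such vectors.
Finally, $\Lambda_{0,k}(z)\ne0$ forces $k-\lfloor z\rfloor\in\{0,1\}^{2d}$.
This proves the claim.

Write $p_J=P_J(z_J)$.
Let $\mathcal I_rP=\sum_kP(2^{-r}k)\Lambda_{r,k}$ and $D_r=\mathcal I_r-\mathcal I_{r-1}$, with $\mathcal I_{-1}=0$.
Lemma~\ref{lem:holder}, applied in both directions, gives $P_J=\sum_{r\ge0}D_rP_J$ and $|D_rP_J(z_J)|\le Ce^{v_J^2}2^{-\alpha r}$.
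For $B\ge1$, define
\[
\widetilde F_\T=\eta\sum_{\sum_Jr_J\le Bs}\ \prod_{J\in\pi(\T)}D_{r_J}P_J(z_J).
\]
The omitted indices satisfy $\sum\prod_J2^{-\alpha r_J}\le C^s2^{-\alpha Bs/2}$.
Together with Lemma~\ref{lem:energy}, this gives
\[
\|F_\T-\widetilde F_\T\|_2\le C^se^{-As/8}+C^se^{2As}2^{-\alpha Bs/2},
\]
with $C$ independent of $A$ and $B$.
Choose first $A$ and then $B$ so that the right-hand side is at most $16^{-s}$.

Each function $\Lambda_{0,k}D_rP_J$ is a combination of at most $C4^{dr}$ products $\Lambda_{0,k}\Lambda_{r',k'}$, with $r'\le r$ and coefficients in $[-1,1]$.
There are at most $C^s$ admissible families $(r_J)$.
By Theorem~\ref{thm:trees}, $F$ is therefore within $Ce^{-cs}$ in $L^2$ of a linear combination of products
\begin{equation}\label{eq:hats}
\prod_{i=1}^n\Lambda(\ell_i),\qquad
n\le Cs,\quad\ell_i=\lambda_iY^{j_i}_{t_i}-k_i,\quad|\lambda_i|\le C^s,\quad t_i\in2^{-s}\mathbb Z ,
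\end{equation}
whose coefficients have absolute sum at most $C^s$.
This combination is bounded by $C^s$.
The variable $\sum_{|k|\le s2^r}g(2^{-r}k)\Lambda_{r,k}(Y_1)$ is within $C(2^{-r}+e^{-cs^2})$ of $g(Y_1)$ in $L^2$.
Multiplying by it, with $r$ a large multiple of $s$, gives an approximation of the same form for $g(Y_1)F$.

The function $\Lambda$ is the characteristic function of the density $(1-\cos\omega)/(\pi\omega^2)$.
Thus \eqref{eq:hats} is the average of $\cos(\sum_i\omega_i\ell_i)$ over independent $\omega_i$ with this density.
Discarding the region $\max_i|\omega_i|>R$ causes a uniform error of at most $Cn/R$.
Taking $R=C_1^s$ with $C_1$ large proves the proposition for the claims of Theorem~\ref{thm:exit}.

Now let $H=f(M_1)$ and $z^*=s^{2/3}$.
Then $\|H-f(M_1\wedge z^*)\|_2\le C\exp(-cs^{4/3})$.
The variable $f(M_1\wedge z^*)$ is an $L^2$-limit of finite sums $\alpha_0-\sum_{i\ge1}\alpha_i\one\{M_1<z_i\}$ with $\sum_{i\ge0}|\alpha_i|\le2f(z^*)\le C\exp(Cs^{2/3})$.
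Apply the first part to each half-line $(-\infty,z_i)$.
The constants do not depend on $z_i$, and the factor $\exp(Cs^{2/3})$ is absorbed by decreasing $c$.
\end{proof}

\begin{lemma}\label{lem:maurey}
Let $G$ have the form \eqref{eq:cos}, where $\nu$ has total variation at most $K\ge1$ and the $w$ are step functions on a fixed finite grid with $\|w\|_\infty\le K$.
For $m\ge2$ and $\zeta\in L^4(\PP)$, there is a network $N$ of width $m$, observing $Y$ only on that grid, such that $\|\zeta(G-N)\|_2\le C\|\zeta\|_4K^2m^{-1/2}$.
If all $w$ vanish after a grid time $t$, then $N$ uses no observation after $t$.
\end{lemma}

\begin{proof}
We have
\[
\cos(x+\vartheta)=\cos\vartheta+\int_0^\infty\bigl(\sin(\vartheta-r)\one\{-x>r\}-\sin(\vartheta+r)\one\{x>r\}\bigr)\dd r
\]
and $\int_0^\infty\|\zeta\one\{\pm W(w)>r\}\|_2\,\dd r\le C\|\zeta\|_4K$.
Up to an additive constant, $G$ is thus an integral of half-space indicators whose norms in $L^2(\zeta^2\dd\PP)$ have total mass at most $C\|\zeta\|_4K^2$.
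Draw $m-1$ of them independently, with probabilities proportional to this mass, and form the unbiased average.
Its mean-square error is at most $C\|\zeta\|_4^2K^4/(m-1)$, so some realization does at least as well.
Each $\one\{\pm W(w)>r\}$ is the bounded almost sure limit of $\psi(\lambda(\pm W(w)-r))$ as $\lambda\to\infty$.
One more neuron represents the constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exit} and of the upper bounds in Theorem~\ref{thm:main}]
Proposition~\ref{prop:cos} and Lemma~\ref{lem:maurey} give
\begin{equation}\label{eq:balance}
a_m(H)\le Ce^{-cs}+C^sm^{-1/2}.
\end{equation}
For the hedge, It\^o's formula gives $H_s=\E[H_s]+\int_0^1\Gamma_t\cdot\dd W_t$, where
\[
\Gamma_t=-\int w(t)\sin\bigl(W(w\one_{[0,t]})+\vartheta\bigr)\exp\Bigl(-\frac12\int_t^1|w|^2\Bigr)\nu(\dd w,\dd\vartheta).
\]
Hence the positions $\Theta^i_t=((\sigma^\top)^{-1}\Gamma_t)^i/X^i_t$ replicate $H_s$.
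We have $|\Gamma_t|\le C^s$, and $\|\Gamma_t-\Gamma_{t'}\|_2\le C^s|t-t'|^{1/2}$ when $t'\le t$ lie in the same interval $[k2^{-s},(k+1)2^{-s})$.
It follows that $\|X^i_t(\Theta^i_t-\Theta^i_{t'})\|_2\le C^s|t-t'|^{1/2}$.
By the It\^o isometry, freezing $\Theta$ on a grid of mesh $2^{-C_2s}$, with $C_2$ a large integer, changes the gain by at most $Ce^{-s}$ in $L^2$.

Fix a date $t$ of this grid and an asset $i$.
We approximate $\Theta_t^i$ in the norm $\|X_t^i\,\cdot\|_2$.
The factor $1/X^i_t$ is a bounded deterministic multiple of $e^{-x}$, where $x=\sigma_i\cdot W_t$.
Replace $e^{-x}$ by $e^{s-|x+s|}$, which equals it for $x\ge-s$ and is smaller otherwise.
The error is at most $C^se^{-cs^2}$.
Next,
\[
e^{s-|x+s|}=e^s\int_\R\frac{\cos(\omega(x+s))}{\pi(1+\omega^2)}\,\dd\omega .
\]
Truncate this integral at $|\omega|\le C_3^s$, with $C_3$ large, and convert products of sines and cosines into sums.
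Within error $Ce^{-s}$, the position $\Theta^i_t$ then satisfies the hypotheses of Lemma~\ref{lem:maurey} with $K=C^s$, and all $w$ vanish after $t$.
Apply the lemma with $\zeta=X^i_t$.

If $\varphi$ is known at time $t\le t'$, then $\|X^i_{t'}\varphi\|_2\le C\|X^i_t\varphi\|_2$.
The It\^o isometry therefore gives \eqref{eq:balance} for $e_m(H)$, with $2^{C_2s}$ trading dates.
For large $m$, take $s=\lfloor c'\log m\rfloor$, with $c'$ so small that $C^s\le m^{1/4}$ and $2^{C_2s}\le m$.
Small $m$ are covered by enlarging $C$.
\end{proof}

\section{Lower bounds for claims on the running maximum}\label{sec:lower}
Let $d=1$ and let $f$ be as in Theorem~\ref{thm:main}.
Write $\dd f$ for its Stieltjes measure on $(0,\infty)$, and fix $z_0>0$ in the support of $\dd f$.
For $r>0$, the variable $M_r$ has a bounded density $q_r$ with Gaussian decay, which is positive and continuous on $(0,\infty)$.
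By It\^o's formula, the integrand in the martingale representation of $\one\{M_1\ge z\}$ is $\one\{M_t<z\}q_{1-t}(z-Y_t)$.
Since $f(M_1)=f(0+)+\int\one\{M_1\ge z\}\,\dd f(z)$ almost surely,
\begin{equation}\label{eq:delta}
f(M_1)=\E[f(M_1)]+\int_0^1G_t\,\dd W_t,\qquad
G_t=\int\one\{M_t<z\}\,q_{1-t}(z-Y_t)\,\dd f(z)\quad(t<1).
\end{equation}
To treat the payoff and its hedge together, put $G_1=f(M_1)$.

\begin{proposition}\label{prop:lower}
Fix $t\in(0,1]$ and an integer $j\ge4$.
There exists $c>0$ such that, for all large $m$,
\[
\bigl\|(G_t-N)\one\{|Y_t|\le z_0\}\bigr\|_2\ge c\,m^{-(j+4)/(6j-18)}
\]
whenever $N=\varphi_0(Y_t)\sum_{i=1}^m\varphi_i\bigl(\int_0^tw_i\,\dd Y\bigr)$, where $w_i\in L^2[0,t]$ and the $\varphi_i$ are Borel functions of at most exponential growth.
\end{proposition}

The proof places $j$ competing maxima in separate blocks.
Resolving one of them to precision $\delta$ in space and $\delta^2$ in time distinguishes about $\delta^{-3}$ cases, and the associated squared $L^2$-mass is about $\delta$.
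Both numbers multiply across blocks, while a neuron accounts for only $O(\delta^{-3})$ dimensions for every $j$.

\begin{proof}
Up to time $t$, the density of $\PP$ with respect to the driftless law is a positive continuous function of $Y_t$.
It is bounded below on $\{|Y_t|\le z_0\}$.
We may therefore assume that $Y$ is a standard Brownian motion, keeping the function $G=G_t$ unchanged.
Constants may depend on $t,j,f,\sigma$.

\smallskip
\emph{Step 1: coordinates.}
Divide $[0,t]$ into $j$ equal blocks, and each block into thirds of length $\ell=t/(3j)$.
Call the middle third the \emph{plateau} and the other two the \emph{ramps}.
Let $\phi_i$ be the continuous function that equals $1$ on plateau $i$, vanishes outside block $i$, and is affine on its ramps.
Divide each plateau into $n$ equal \emph{cells}, put $\delta=n^{-1/2}$, and now let $\phi_J$ be the tent of height $\delta$ on the cell $J$.
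These functions are orthogonal in the Cameron--Martin space.
Hence
\[
Y=Z+\sum_iu_i\phi_i,\qquad Z=R+\sum_J\xi_J\phi_J,
\]
where $R$, the $u_i\sim N(0,\ell/2)$ and the $\xi_J\sim N(0,\ell/4)$ are independent.
The process $Z$ does not depend on $n$.
It agrees with $R$ on the ramps, and $Y_t=R_t$.
Below, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ of the variables $(u,\xi)$ with $R$ fixed, while $\|\cdot\|_2$ also integrates over $R$.

Let $\mu_i$ be the maximum of $Z$ on plateau $i$, and $\tau_i$ its almost surely unique location.
Define the index $\iota(Z)=(J_i,k_i)_{i\le j}$ by $\tau_i\in J_i$ and $\mu_i\in[k_i\delta,(k_i+1)\delta)$.
Let $\mathcal G$ be the set of paths such that
\begin{itemize}
\item $|Z|\le z_0/4$ on all ramps;
\item each $\mu_i$ lies in $[z_0,z_0+1]$;
\item each $\tau_i$ lies in the middle half of its plateau.
\end{itemize}
We have $\PP(Z\in\mathcal G)>0$.
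Indeed, $Z\in\mathcal G$ whenever $Y$ is uniformly close to the path that vanishes on the ramps and is a tent of height $z_0+1/2$ on each plateau.
Let $\mathcal G_n\subseteq\mathcal G$ require in addition that each $\tau_i$ lies in the middle half of $J_i$.

The increments of $Z$ on the plateaus are independent Brownian motions, independent of the ramp increments.
The initial value on plateau $i$ is determined by the ramp increments and the earlier plateaus.
For Brownian motion on $[0,\ell]$, the location and value of the maximum have joint density $x e^{-x^2/(2\tau)}/(\pi\tau^{3/2}\sqrt{\ell-\tau})$; see \citet[Section~2.8]{ks}.
Conditioning successively shows that $(\tau_i,\mu_i)_{i\le j}$, restricted to $\{Z\in\mathcal G\}$, has a bounded density.
Consequently,
\begin{equation}\label{eq:spread}
\PP(Z\in\mathcal G_n)\to2^{-j}\PP(Z\in\mathcal G)>0,\qquad
\PP(Z\in\mathcal G_n,\ \iota(Z)=\iota)\le C\delta^{3j}.
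\end{equation}

\smallskip
\emph{Step 2: $R$ almost determines the index.}
Put $p_\iota(R)=\PP(Z\in\mathcal G_n,\iota(Z)=\iota\mid R)$ and $\lambda=\log(1/\delta)$.
We show that, for large $n$,
\begin{equation}\label{eq:collision}
\E\Bigl[\sum_\iota p_\iota(R)^2\Bigr]\ge c\lambda^{-3j}.
\end{equation}
Let $r_i$ be the maximum of $R$ on plateau $i$.
Let $\mathcal N(R)$ consist of the indices with $\max_{J_i}R\ge r_i-2\delta\lambda$ and $|k_i\delta-r_i|\le\delta(\lambda+1)$ for all $i$.
Outside an event of probability at most $Cne^{-c\lambda^2}$, all $|\xi_J|\le\lambda$ and $Z$ oscillates by at most $\delta\lambda$ on each cell.
In that case $\iota(Z)\in\mathcal N(R)$.
Moreover, $Z\ge\mu_i-5\delta\lambda$ at the left endpoint of every cell of plateau $i$ that occurs in $\mathcal N(R)$.

For a point at distance $\tau\in(0,\ell)$ from the start of the plateau, this last inequality has probability at most $C(\delta\lambda)^2/\sqrt{\tau(\ell-\tau)}$, by the reflection principle on its two sides.
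The expected number of such left endpoints is thus at most $C\lambda^2$, and these numbers are independent across plateaus.
On the exceptional event, use $|\mathcal N(R)|\le(Cn\lambda)^j$.
We obtain $\E|\mathcal N(R)|\le C\lambda^{3j}$.
By \eqref{eq:spread} and the Cauchy--Schwarz inequality,
\[
c\le\Bigl(\E\sum_{\iota\in\mathcal N(R)}p_\iota(R)\Bigr)^2\le\E|\mathcal N(R)|\cdot\E\sum_\iota p_\iota(R)^2 ,
\]
which proves \eqref{eq:collision}.

\smallskip
\emph{Step 3: a small component of the claim.}
Let $Q$ be the orthogonal projection onto the closed span of the functions $\varphi(u)\xi_{J_1}\cdots\xi_{J_j}$, where $J_i$ is a cell of plateau $i$.
Given $R$, the variable $F_z=\one\{M_t<z\}$ factorizes over the blocks:
\[
F_z=\prod_{i=1}^j\varrho_i(z,u_i)\,\one\{\mu_i<z-u_i\},
\]
where $\varrho_i(z,u_i)$ is the indicator that $R+u_i\phi_i<z$ on the ramps of block $i$.
For a cell $J$ of plateau $i$, put $c_J(x)=-\E[\xi_J\one\{\mu_i<x\}\mid R]$.
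Since $\mu_i$ is nondecreasing in $\xi_J$, we have $0\le c_J\le C$.
Also, $\mu_i$ is Lipschitz in $\xi_J$, with derivative $\phi_J(\tau_i)$ almost surely.
For continuous, compactly supported $\chi$, Gaussian integration by parts gives
$\int\chi c_J=-\E[\xi_J\int_{\mu_i}^\infty\chi\mid R]=\frac\ell4\E[\chi(\mu_i)\phi_J(\tau_i)\mid R]$.
That is,
\begin{equation}\label{eq:ibp}
c_J(x)\,\dd x=\tfrac\ell4\,\E[\phi_J(\tau_i);\ \mu_i\in\dd x\mid R].
\end{equation}
In particular, $\sum_J\int c_J^2\le C\sum_J\int c_J\le C\delta$.
Since $Q$ is a tensor product over the blocks and each $u_i$ has a bounded density, $\|QF_z\|\le C\delta^{j/2}$.
Since $Q1=0$, we also have $\|QF_z\|_2\le\PP(M_t\ge z)^{1/2}$.
A weighted geometric mean of these bounds gives
\begin{equation}\label{eq:small}
\|QG\|_2\le C\delta^{(j-1)/2}\int\PP(M_t\ge z)^{1/(2j)}\,\dd f(z)\le C\delta^{(j-1)/2}.
\end{equation}

\smallskip
\emph{Step 4: test functions.}
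For small $\delta$, choose an interval $[z_\delta,z_\delta+\delta]\subseteq[7z_0/8,9z_0/8]$ of $\dd f$-measure at least $c\delta$.
Fix a smooth $\chi\ge0$ that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$.
For $\iota=(J_i,k_i)_{i\le j}$, set
\[
T_\iota(u,\xi)=\delta^{-j/2}\prod_{i=1}^j(-\xi_{J_i})\,\chi\Bigl(\frac{z_\delta-u_i}\delta-k_i\Bigr).
\]
Let $Z'=R+\sum_J\xi'_J\phi_J$, with $\xi'$ an independent copy of $\xi$, and put $T=\one\{Z'\in\mathcal G_n\}T_{\iota(Z')}$.
We hold $\xi'$ fixed together with $R$ in $\langle\cdot,\cdot\rangle$.
Since $c_J\ge0$, we have $\langle F_z,T\rangle\ge0$ for every $z$.

Suppose that $Z'\in\mathcal G_n$ has index $\iota$, and that $z\in[z_\delta,z_\delta+\delta]$.
Consider those $u_i$ with $z-u_i\in[k_i\delta,(k_i+1)\delta)$.
For them, the cutoff $\chi$ equals $1$ and the density of $u_i$ is at least $c$.
For small $\delta$ they also satisfy $u_i\le z_0/4$, so $\varrho_i(z,u_i)=1$.
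By \eqref{eq:ibp} and the independence of the blocks given $R$,
\[
\langle F_z,T\rangle\ge c\delta^{-j/2}\prod_{i=1}^j\int_{k_i\delta}^{(k_i+1)\delta}c_{J_i}(x)\,\dd x\ge c\delta^{j/2}p_\iota(R).
\]
If $t=1$, then $\langle G,T\rangle=-\int\langle F_z,T\rangle\,\dd f(z)$.
If $t<1$, use \eqref{eq:delta}; the factor $q_{1-t}(z-Y_t)$ is bounded below on the chosen interval, because $|Y_t|\le z_0/4$ when $T\ne0$.
In both cases, \eqref{eq:collision} yields
\begin{equation}\label{eq:corr}
\E|\langle G,T\rangle|\ge c\,\delta^{j/2+1}\lambda^{-3j}.
\end{equation}

\smallskip
\emph{Step 5: counting dimensions.}
Let $P$ be the orthogonal projection onto the polynomials in $(u,\xi)$ of total degree at most $D=\lceil\delta^{-3}\rceil$.
It commutes with $Q$, as both are diagonal in the Hermite basis.
Given $R$, each neuron is a square-integrable function of one linear form in $(u,\xi)$, and this form does not depend on $R$.
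Its image under $P$ is a polynomial of degree at most $D$ in that form.
Thus $QPN$ lies in a deterministic space $\mathcal V$ of dimension at most $m(D+1)$.
Let $\Pi$ be the orthogonal projection onto $\mathcal V$.

The $T_\iota$ have bounded norms.
They split into $4^j$ orthogonal families according to the residues of the $k_i$ modulo $4$.
Bessel's inequality gives $\sum_\iota\|\Pi T_\iota\|^2\le C\dim\mathcal V$, so by \eqref{eq:spread},
\begin{equation}\label{eq:dim}
\E\|\Pi T\|^2\le Cm\delta^{3j-3}.
\end{equation}
The function $T$ is multilinear in $\xi$ and smooth at scale $\delta$ in $u$, with $u$-support in a fixed bounded set.
The Ornstein--Uhlenbeck number operator $\mathcal L$ therefore satisfies $\|\mathcal L^rT\|\le C_r\delta^{-2r}$ for every integer $r\ge1$.
Hence $\|(1-P)T\|\le D^{-r}\|\mathcal L^rT\|\le C_r\delta^r$.

Since $QT=T$ and $QPN\in\mathcal V$,
\[
\langle G,T\rangle=\langle QP(G-N),(1-\Pi)T\rangle+\langle G,(1-P)T\rangle+\langle PQG,\Pi T\rangle .
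\]
Take absolute values and expectations.
Using \eqref{eq:small}--\eqref{eq:dim}, and that $T=0$ unless $|Y_t|\le z_0$, we get
\[
c\,\delta^{j/2+1}\lambda^{-3j}\le C\bigl\|(G-N)\one\{|Y_t|\le z_0\}\bigr\|_2+C_r\delta^r+C\delta^{(j-1)/2}\bigl(m\delta^{3j-3}\bigr)^{1/2}.
\]
Choose $r=j+3$, and let $n$ be minimal with $m\le\delta^{-(3j-9)}$.
The last two terms are then $O(\delta^{j/2+5/2})$.
For large $m$, the norm on the right is therefore at least $\delta^{j/2+2}\ge c\,m^{-(j+4)/(6j-18)}$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Given $\beta>1/6$, choose $j$ with $(j+4)/(6j-18)<\beta$.
Proposition~\ref{prop:lower} with $t=1$ gives $m^\beta a_m(H)\to\infty$.
Let $x_m\in\R$, and let $V^m$ be any algorithmic strategies of width $m$.
By \eqref{eq:delta},
\[
m^{2\beta}\Bigl\|H-x_m-\int_0^1V^m\,\dd X\Bigr\|_2^2\ge\int_0^1m^{2\beta}\|G_t-\sigma X_tV^m_t\|_2^2\,\dd t .
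\]
For each $t\in(0,1)$, the variable $\sigma X_tV^m_t$ has the form allowed in Proposition~\ref{prop:lower}.
The integrand therefore tends to infinity, and so does the integral, by Fatou's lemma.
Hence $m^\beta e_m(H)\to\infty$.
Both $a_m(H)$ and $e_m(H)$ are nonincreasing in $m$, so the stated bounds hold for all $m$.
\end{proof}

\begin{remark}
The same proof applies to every predictable $V$ with $\E\int_0^1V_t^2X_t^2\,\dd t<\infty$ whose value at each time is a sum of $m$ neurons as in Proposition~\ref{prop:lower}.
Continuous rebalancing, with a new network at every instant, therefore cannot beat the exponent $1/6$.
\end{remark}

\begin{remark}
A deep ReLU network with $O(m)$ units computes $\max_{k\le m}Y_{k/m}$ exactly, and so approximates $M_1$ within $C\sqrt{(\log m)/m}$.
For error $\varepsilon$, it uses $\varepsilon^{-2-o(1)}$ units.
By Theorem~\ref{thm:main}, one hidden layer needs at least $\varepsilon^{-6+o(1)}$ and at most $\varepsilon^{-O(1)}$ units.
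For the Brownian maximum, depth thus saves a power of $\varepsilon$, and no more than a power.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
For the claims on the running maximum in Theorem~\ref{thm:main}, the density and hedging theorems of \citet{source} hold at a polynomial rate, and at no rate with exponent above $1/6$.
The polynomial upper bound also holds for knock-out options with bounded Lipschitz payoff on corkscrew domains in any fixed dimension.

The two exponents do not match.
Our value of $\gamma$ is small and has not been computed, and we do not claim that $1/6$ is optimal.
It remains open whether $-\log a_m(f(M_1))/\log m$ converges, and whether the limit is independent of $f$.
The tree expansion relies on Gaussian isoperimetry, so L\'evy drivers with jumps would require a different argument.

\end{document}
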